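# A One-Lemma Proof of Kearns' Bound on the Error of Cross Validation, with Consequences for Extreme Training-Test Splits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Kearns' bound on the error of cross validation. The usual derivation rests on two results, the Chernoff–Hoeffding bound and the Vapnik–Chervonenkis uniform convergence theorem. We replace both by one lemma, which is Markov's inequality applied to products of linear factors with mean exactly one. We obtain the following:

- Kearns' bound with the universal estimation rate holds for every training-test split.
- His bound with an arbitrary estimation rate holds for every fixed test fraction, and more generally unless the test set is far larger than the training set. In the excluded range it is false.
- The same argument gives explicit constants and covers random label noise.

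## 1 INTRODUCTION

In this paper we revisit the theorem of Kearns [2, Theorem 1] that cross validation does nearly as well as the best tradeoff between approximation and estimation. His proof sketch uses Chernoff bounds on the training set and on the test set, each time for all model sizes at once, and quotes the uniform convergence theorem of Vapnik and Chervonenkis [10]. Textbook analyses of cross validation [3, Chapter 4; 8, Chapter 11] rely on the same kinds of tools. The deduction from these tools takes a few lines, and we claim no saving there. Nearly all of the work lies in the tools, and this is the part we simplify.

The classical proof of uniform convergence passes through a symmetrization lemma, random exchanges with a second sample, Hoeffding's inequality and a union bound. The shortest earlier route known to us works directly with an exponential moment (see Catoni [1] for a refined version). It needs Jensen's inequality to bring in the second sample, and a moment generating function estimate to average over the exchanges. Our observation is that *both steps become identities when $e^u$ is replaced by $1+u$*. The only analytic estimate left is $\ln(1+u)\ge u-u^2$, and the resulting lemma serves every probabilistic need of the theorem.

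We draw mainly on two sources. The second sample and the exchanges come from [10]. Products of linear factors, and the estimate for their logarithm, come from the betting approach to probability [7, 11]. A related exact cancellation appears in Portier [5], in the special case of sets containing no sample point. We have not found the general argument below in the literature.

## 2 THE FORMALISM

We follow the setting of [2]. A *structure* is a nested sequence $H_1\subset H_2\subset\cdots$ of classes of boolean functions, where $H_d$ has VC dimension $O(d)$. Examples $\xi=(x,y)$ are independent, with $x$ drawn from a distribution $D$ and $y=f(x)$ for an arbitrary target $f$. Let $\ell_h(x,y)$ be $1$ if $h(x)\ne y$ and $0$ otherwise. The *generalization error* of $h$ is $\epsilon_g(h)=\mathbf E\,\ell_h$.

Cross validation divides $m$ examples into $n=(1-\gamma)m\ge1$ for training and $k=\gamma m\ge1$ for testing. The fractions of mistakes that $h$ makes on the two parts are $\epsilon_t(h)$ and $\epsilon''_t(h)$. Let $h_d$ minimize $\epsilon_t$ over $H_d$. Let $K=d_{max}(n)$ be the *fitting number*, an index at which the structure can fit any $n$ examples. Among $h_1,\dots,h_K$, cross validation selects a hypothesis of least test error, and $\epsilon_{cv}(m)$ denotes its generalization error.

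Fix $\delta\in(0,1)$. Constants in $O(\cdot)$ may depend on $\delta$ and on the constants in our assumptions, but not on $m$, $d$ or $\gamma$. We write $\log x=\max\{1,\ln x\}$; some such convention is needed in [2] as well, for $\log(m/d)$ when $d\ge m$. As is customary, we assume that the random quantities below are measurable.

## 3 THE APPROXIMATION RATE

The *approximation rate* is $\epsilon_g(d)=\min_{h\in H_d}\epsilon_g(h)$. Fix $f_d\in H_d$ attaining this minimum. We need only two facts about $f_d$: it does not depend on the sample, and $\epsilon_t(h_d)\le\epsilon_t(f_d)$.

## 4 THE ESTIMATION RATE

A function $\rho$ is an *estimation rate bound* if, for each $d$ and $n$, the inequality $|\epsilon_t(h_d)-\epsilon_g(h_d)|\le\rho(d,n)$ holds with probability at least $1-\delta$. The following lemma supplies such a bound, and also controls the other two deviations that we will meet. Put

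$$r(N,n)=4\sqrt{\frac{\ln(N/\delta)}{n}}.$$

**Lemma 1** *Let $Z$ be a class of $[-1,1]$-valued functions that has at most $N$ distinct restrictions to any $2n$ examples. With probability at least $1-\delta$ over independent, identically distributed examples $\xi_1,\dots,\xi_n$, every $z\in Z$ satisfies*

$$\mathbf E z\le \bar z+r(N,n),\qquad\text{where }\ \bar z=\frac1n\sum_{i=1}^n z(\xi_i).$$

**Proof:** Let $t=r(N,n)/8$, so that $\ln(N/\delta)=4nt^2$. Since $\mathbf Ez-\bar z\le2$, we may assume $t\le1/4$. All factors below then lie in $[1/2,3/2]$.

Draw an independent copy $\xi'_1,\dots,\xi'_n$ of the sample. Let $P$ be the set of distinct vectors $(a,b)$ given by $a_i=z(\xi_i)$ and $b_i=z(\xi'_i)$ as $z$ ranges over $Z$, and let

$$F=\sum_{(a,b)\in P}\ \prod_{i=1}^n\bigl(1+t(b_i-a_i)\bigr).$$

Exchanging $\xi_i$ with $\xi'_i$ preserves the distribution of the examples and changes the sign of $b_i-a_i$ in every product. Over all $2^n$ choices of signs, each product averages to exactly $1$. Hence $\mathbf EF=\mathbf E|P|\le N$. By Markov's inequality, $\mathbf E'F\le N/\delta$ with probability at least $1-\delta$, where $\mathbf E'$ averages over the copy alone.

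On this event, every $z\in Z$ satisfies

$$\prod_{i=1}^n\bigl(1+t(\mathbf Ez-z(\xi_i))\bigr)=\mathbf E'\prod_{i=1}^n\bigl(1+t(z(\xi'_i)-z(\xi_i))\bigr)\le\mathbf E'F\le N/\delta,$$

by independence and because the second product is one of the positive terms of $F$. Take logarithms and use $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$. This gives $nt(\mathbf Ez-\bar z)-4nt^2\le4nt^2$, that is, $\mathbf Ez-\bar z\le8t$. ∎

To apply the lemma to $H_d$ we must count restrictions. The count is classical [6, 9, 10], and we include Pajor's argument [4] for completeness.

**Corollary 1** *Every structure has an estimation rate bound $\rho_0$, valid for all $f$ and $D$, with*

$$r(1,n)\le\rho_0(d,n)=O\left(\sqrt{(d/n)\log(n/d)}\right).$$

**Proof:** A nonempty set $A$ of binary vectors shatters at least $|A|$ sets of coordinates. Indeed, a single vector shatters the empty set. Otherwise, split $A$ into two parts according to a coordinate on which it is not constant. A set shattered by either part omits that coordinate and is shattered by $A$. A set shattered by both parts remains shattered by $A$ when that coordinate is added. The claim follows by induction on $|A|$.

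Let $v=O(d)$ be the VC dimension of $H_d$, and let $u=\min\{1,d/n\}$. By the claim, the number of restrictions of $H_d$ to $2n$ points is at most

$$\sum_{i\le v}\binom{2n}{i}\le u^{-v}(1+u)^{2n}\le e^{\,v\log(n/d)+2d}=:M.$$

Apply Lemma 1 to $\{\pm\ell_h:h\in H_d\}$ and take $\rho_0(d,n)=r(2M,n)$. ∎

## 5 THE BOUND

**Theorem 1** *For any structure, target, input distribution and estimation rate bound $\rho$, and for all $m$ and $\gamma$, with probability at least $1-3\delta$,*

$$\epsilon_{cv}(m)\le\min_{1\le d\le K}\{\epsilon_g(d)+\rho(d,n)\}+r(K,k)+r(1,n).\tag{$*$}$$

*In particular, if $\gamma$ is bounded away from $1$, or more generally if $k=O(n\log K)$, then with the same probability*

$$\epsilon_{cv}(m)\le\min_{1\le d\le K}\{\epsilon_g(d)+\rho(d,(1-\gamma)m)\}+O\left(\sqrt{\frac{\log K}{\gamma m}}\right).\tag{1}$$

*If $d_{max}$ is polynomially bounded, then for every $\gamma$, with the same probability,*

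$$\epsilon_{cv}(m)\le\min_{1\le d\le K}\left\{\epsilon_g(d)+O\left(\sqrt{\frac{d}{(1-\gamma)m}\log\frac md}\right)\right\}+O\left(\sqrt{\frac{\log((1-\gamma)m)}{\gamma m}}\right).\tag{2}$$

**Proof:** Fix an index $d$ attaining the minimum in $(*)$. It does not depend on the sample. Use the definition of $\rho$, and then Lemma 1 for the single function $-\ell_{f_d}$. With probability at least $1-2\delta$,

$$\epsilon_g(h_d)-\rho(d,n)\le\epsilon_t(h_d)\le\epsilon_t(f_d)\le\epsilon_g(d)+r(1,n).$$

Now condition on the training set, and apply Lemma 1 on the test set to the $K$ functions $\ell_{h_j}-\ell_{h_d}$. For the index $j$ selected by cross validation, this function has test average at most $0$. Thus, with probability at least $1-\delta$,

$$\epsilon_{cv}(m)-\epsilon_g(h_d)\le r(K,k).$$

Adding the two displays proves $(*)$.

If $k=O(n\log K)$, then $r(1,n)$ and $r(K,k)$ are both $O(\sqrt{(\log K)/k})$, which gives (1). For (2), take $\rho=\rho_0$ from Corollary 1. Then $r(1,n)\le\rho_0(d,n)$ is absorbed inside the minimum, while $\log(n/d)\le\log(m/d)$ and $\log K=O(\log n)$. ∎

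Inequalities (1) and (2) are those of [2], with the same numbering. The condition on the split in (1) is not stated there, but Section 6 shows that it is necessary. The variants announced in [2] also follow. The dependence on $\delta$ is explicit in $(*)$, and the other two variants are obtained as follows.

**Label Noise.** Suppose that each label is flipped independently with probability $\eta<1/2$. Then $\mathbf E\,\ell_h=\eta+(1-2\eta)\epsilon_g(h)$, which is still minimized over $H_d$ by $f_d$. All of our proofs apply with this quantity in place of $\epsilon_g(h)$, including in the definition of $\rho$. Subtracting $\eta$ and dividing by $1-2\eta$ gives $(*)$, (1) and (2), with every term on the right except $\epsilon_g(d)$ divided by $1-2\eta$. In particular, $\rho_0/(1-2\eta)$ is the modified estimation rate of [2].

**Expected Error.** Suppose instead that $\rho(d,n)$ bounds the mean of $|\epsilon_t(h_d)-\epsilon_g(h_d)|$. Since $\mathbf E\,\epsilon_t(f_d)=\epsilon_g(d)$, we have $\mathbf E\,\epsilon_g(h_d)\le\epsilon_g(d)+\rho(d,n)$. The test set inequality holds for every $\delta$, and integrating it gives

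$$\mathbf E[\epsilon_{cv}(m)-\epsilon_g(h_d)]\le\int_0^1 4\sqrt{\frac{\ln(K/\delta)}k}\,\mathrm d\delta\le4\sqrt{\frac{1+\ln K}{k}}.$$

So the version of (1) in expectation holds for every split.

## 6 A CASE STUDY: A VERY LARGE TEST SET

This section is not needed for the proof. It shows that the condition $k=O(n\log K)$ cannot be weakened in general. The sketch in [2] charges $\sqrt{(\log K)/m}$ for the fluctuations of the training errors $\epsilon_t(f_d)$, although these are computed from only $(1-\gamma)m$ examples. The difference matters as $\gamma$ approaches $1$.

**Proposition 1** *For arbitrarily large $n$ there are a problem with $K=n$, in which $H_d$ has VC dimension at most $d+1$, and an estimation rate bound $\rho$ valid with probability one, such that for every $k$, with probability greater than $1/5$,*

$$\epsilon_{cv}(m)\ge\min_{1\le d\le K}\{\epsilon_g(d)+\rho(d,n)\}+\frac1{3\sqrt n}.$$

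**Proof:** Let $n=9j^2$ and $s=6j^2-j$ for a large integer $j$. Let $D$ be uniform on $[0,1]$, let $f=0$, and let $g$ be the indicator of $[0,1/3]$. The class $H_d$ consists of all boolean functions with at most $d$ zeros, together with $g$ when $d\ge s$. Its VC dimension is at most $d+1$, and the fitting number is $K=n$.

We have $\epsilon_g(g)=1/3$, and every other hypothesis has generalization error $1$. Almost surely the training inputs are distinct, so for $d\le n$ the least training error in $H_d\setminus\{g\}$ is $1-d/n$.

Set $\rho(s,n)=s/n$, and $\rho=1$ at all other arguments. This is an estimation rate bound. If $h_s\ne g$, its deviation is exactly $s/n$. If $h_s=g$, then $0\le\epsilon_t(g)\le1-s/n\le4/9$, so its deviation is at most $1/3\le s/n$. The minimum in the statement is therefore at most $1/3+s/n=1-1/(3\sqrt n)$.

The number of training mistakes of $g$ is binomial with mean $3j^2$ and variance $2j^2$. By the central limit theorem, it exceeds $n-s=3j^2+j$ with probability tending to $1-\Phi(1/\sqrt2)>0.23$, where $\Phi$ is the standard normal distribution function. On this event, $g$ minimizes the training error in none of the classes, so $\epsilon_{cv}(m)=1$ whatever the test set may be. ∎

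Thus (1), with any constant $C$ in its last term, fails with probability greater than $1/5$ in this example once $k>9C^2n\log K$. Up to constants, Theorem 1 proves (1) on the entire range of splits where it holds in general, and it proves (2) for every split.

## References

[1] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

[2] M. Kearns. A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split. In *Advances in Neural Information Processing Systems 8*, pages 183–189, 1995. Journal version in *Neural Computation*, 9, 1997.

[3] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

[4] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

[5] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

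[6] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[7] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[8] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[9] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

[10] V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

[11] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 86(1):1–27, 2024.
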